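\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand*\cA{\mathcal A}
\newcommand*\cB{\mathcal B}
\newcommand*\cD{\mathcal D}
\newcommand*\cI{\mathcal I}
\newcommand*\cN{\mathcal N}
\newcommand*\cS{\mathcal S}
\newcommand*\LL{\mathbb L}
\newcommand*\lp{\preccurlyeq}
\newcommand*\mr{\le_{\mathsf m}}
\newcommand*\Tran{\mathrm{Tran}}
\newcommand*\May{\mathrm{May}}
\newcommand*\Must{\mathrm{Must}}
\newcommand*\Loop{\mathrm{Loop}}
\newcommand*\da{\mathit{da}}
\newcommand*\ad{\mathit{ad}}
\newcommand*\hR{\mathrel{\hat R}}

\title{Quotients of Quantitative Specifications by Currying}
\author{Claude}
\date{Autonomous unpublished manuscript}

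\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the quotient theorem of Fahrenberg,
K\v{r}et\'insk\'y, Legay and Traonouez for non-deterministic acceptance
automata with structured labels. As in their work, synchronization must
respect label refinement, and the states of the quotient are sets of
pairs of states. The proof curries a refinement relation into a
homomorphism. We also obtain a quotient for disjunctive modal transition
systems, which is finite if the operands and the label set are. The
quantitative form of their theorem, an equality of refinement distances,
turns out to be false however the quotient is defined. For acceptance
automata, and distances compatible with label refinement and
synchronization, we prove one of its two inequalities. We then give an
exact replacement which uses a family of generally infinite quotients.
\end{abstract}

\section{Introduction}

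In component-based design one often has a specification $\cS_3$ of a
whole system and a specification $\cS_1$ of one of its parts. The
\emph{quotient} $\cS_3/\cS_1$ should say exactly what is required of the
remaining part: for all $\cS_2$,
\begin{equation}\label{eq:bool}
  \cS_1\|\cS_2\mr\cS_3 \quad\text{iff}\quad \cS_2\mr\cS_3/\cS_1\,,
\end{equation}
where $\|$ is structural composition and $\mr$ is modal refinement. If
refinement is measured by a distance $d$, one would further like to have
\begin{equation}\label{eq:quant}
  d(\cS_1\|\cS_2,\cS_3)=d(\cS_2,\cS_3/\cS_1)\,.
\end{equation}

The central result of Fahrenberg, K\v{r}et\'insk\'y, Legay and
Traonouez~\cite{FKLT} is a quotient for non-deterministic specifications
whose labels carry data such as intervals of weights. Their Theorem~6
asserts~\eqref{eq:bool}, and their Theorem~11 asserts~\eqref{eq:quant}
(we use the numbering of the arXiv version). Both are argued for
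non-deterministic acceptance automata (NAA) and carried over by
translation to disjunctive modal transition systems (DMTS) and the modal
$\nu$-calculus. We revisit three aspects of this development.

\paragraph{Simplicity.}
The construction in~\cite{FKLT} extends that of Bene\v{s} et
al.~\cite{BDFKL} for discrete labels. It computes permissible labels,
enumerates the successors in the divisor, and assigns a successor in the
dividend to each. The proof then splits states to make transition sets
disjoint, and uses choice functions to assemble and verify matching
sets.

All of this can be omitted. A refinement relation between
$S_1\times S_2$ and $S_3$ is the same as a function
$S_2\to2^{S_3\times S_1}$. If every subset of $S_3\times S_1$ is allowed
as a successor in the quotient, then this function is a homomorphism,
and the matching set for a set of transitions is just its image.

\paragraph{Robustness.}
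Equation~\eqref{eq:quant} cannot be proved, as it fails for three
one-state transition systems. A divisor may impose requirements which
are incompatible, although they can be met together up to a small error.
The quotient is then inconsistent and retains no record of that error.

\paragraph{Translations.}
The quotient of two DMTS cannot in general be obtained by translating an
NAA back as in~\cite{FKLT}; see Example~\ref{ex:ad}. A separate argument
is needed to obtain~\eqref{eq:bool} within DMTS.

\paragraph{Our contribution.}
Theorem~\ref{th:quot} proves~\eqref{eq:bool} for all NAA, assuming only
that synchronization respects label refinement. The quotient has the
same state space as in~\cite{FKLT}. The complete argument consists of
Lemma~\ref{le:mono}, Definition~\ref{de:quot} and the ten or so lines
after the theorem. Theorem~\ref{th:dmts} deduces~\eqref{eq:bool} for
DMTS, and so for the corresponding $\nu$-calculus normal forms, with a
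quotient that is finite if the operands and the label set are.

The remainder repairs the quantitative statement for NAA.
Proposition~\ref{pr:false} refutes~\eqref{eq:quant}. Under two
compatibility conditions on the distance, Theorem~\ref{th:bound} shows
that its left-hand side is at most its right-hand side, with equality
whenever any sound quotient achieves equality. Theorem~\ref{th:exact}
characterizes the left-hand side exactly, using quotients which may be
infinite. No result of~\cite{FKLT} is used in our proofs.

\paragraph{Further related work.}
Quotienting with DMTS goes back to Larsen and Xinxin~\cite{LX}, and
deterministic acceptance automata were treated by Raclet~\cite{Raclet}.
The non-deterministic theory is developed further
in~\cite{FLT,BFKLT,HDR}. The state space of our quotient, the relation
between $S_2$ and sets of pairs, and the idea of testing a transition
set against all choices of the divisor are taken from~\cite{BDFKL,FKLT}.
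Distance-preserving quotients are known for weighted modal transition
systems under determinism assumptions~\cite{BFJLLT,FL}; our
counterexample has a non-deterministic divisor. It is modeled on the
example in~\cite[Sect.~5.4]{FKLT} showing that conjunction does not
preserve distances.

Currying homomorphisms into an exponential is classical for relational
structures~\cite{Lovasz,Foniok}. So is replacing a relation by a
homomorphism into a structure on subsets~\cite{FV}.
Hyvernat~\cite{Hyvernat} constructs an adjoint to a synchronous product
for simulations between games. The map $t\mapsto d(t,\cdot)$ in
Section~\ref{se:relax} is the familiar Yoneda embedding of a metric
space~\cite{Lawvere}. We adapt these ideas to modal refinement.

\section{Structured Labels}

We fix a partially ordered set $(\Sigma,\lp)$ of labels and a partial
\emph{synchronization} operator $\obar$ on $\Sigma$. Of the assumptions
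in~\cite[Sect.~2]{FKLT} we keep only the following.
\begin{itemize}
\item[(S)] If $a\lp b$, then $c\obar a$ is defined iff $c\obar b$ is,
  and in that case $c\obar a\lp c\obar b$.
\end{itemize}

\begin{example}\label{ex:labels}
The \emph{interval labels} are the real intervals $[l,r]$ with $l\le r$,
ordered by inclusion, with $[l,r]\obar[l',r']=[l+l',r+r']$. They are the
weighted labels of~\cite{FKLT} over a single action.
\end{example}

\section{Specification Formalisms}

We recall the formalisms of~\cite{FKLT}. A specification is called
\emph{finite} if it has finitely many states; we do not assume this
unless we say so.

\subsection{Acceptance automata}

An NAA $\cA=(S,S^0,\Tran)$ has states $S$, initial states
$S^0\subseteq S$, and for each $s\in S$ a family $\Tran(s)$ of subsets of
$\Sigma\times S$. These are the admissible sets of outgoing transitions.
A transition system is an NAA in which $S^0$ and all $\Tran(s)$ are
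singletons. We write $\Loop(a_1,\dots,a_n)$ for the one-state transition
system with loops labeled $a_1,\dots,a_n$.

For $R\subseteq S\times S'$, write $(a,t)\lp_R(b,u)$ if $a\lp b$ and
$(t,u)\in R$. For sets of transitions, $M\lp_R M'$ means that each
$x\in M$ has some $y\in M'$ with $x\lp_R y$, and each $y\in M'$ has some
$x\in M$ with $x\lp_R y$. The relation $R$ is \emph{initialized} if it
relates every initial state to some initial state.

\begin{definition}
An initialized relation $R$ \emph{witnesses} $\cA\mr\cA'$ if for all
$(s,s')\in R$ and $M\in\Tran(s)$ there is $M'\in\Tran(s')$ with
$M\lp_R M'$. We write $\cA\mr\cA'$ if a witness exists.
\end{definition}

Identities are witnesses and witnesses compose, so $\mr$ is a preorder.
For a function $h:S\to S'$, put $hM=\{(a,h(t))\mid(a,t)\in M\}$. We call
$h$ a \emph{homomorphism} if it preserves initial states and
$hM\in\Tran(h(s))$ whenever $M\in\Tran(s)$. The graph of a homomorphism
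is a witness.

\subsection{Disjunctive modal transition systems and the $\nu$-calculus}

A DMTS $\cD=(S,S^0,\May,\Must)$ gives each state $s$ a set
$\May(s)\subseteq\Sigma\times S$ and a family $\Must(s)$ of subsets of
$\May(s)$. Write $X\subseteq_R Y$ if each $x\in X$ has some $y\in Y$ with
$x\lp_R y$. An initialized relation $R$ witnesses $\cD\mr\cD'$ if, for
all $(s,s')\in R$,
\[
  \May(s)\subseteq_R\May(s')\quad\text{and}\quad
  \forall N'\in\Must(s')\ \exists N\in\Must(s):N\subseteq_R N'\,.
\]
In~\cite{FKLT}, an element $(a,t)$ of a must-set need only be covered by
some $(b,t)\in\May(s)$ with $a\lp b$. Adding $(a,t)$ to $\May(s)$ changes
no refinement, and we suppose that this has been done.

The NAA $\da(\cD)$ has the states and initial states of $\cD$, and
$\Tran(s)$ consists of the subsets of $\May(s)$ which meet every member
of $\Must(s)$. The DMTS $\ad(\cA)$ has as states the sets
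$M\in\Tran(s)$ for $s\in S$, the initial ones being those with
$s\in S^0$. Its transitions are
\[
  \Must(M)=\{\{a\}\times\Tran(t)\mid(a,t)\in M\}\,,\qquad
  \May(M)=\textstyle\bigcup\Must(M)\,.
\]

A DMTS can also be written as the $\nu$-calculus equation system
\[
  s=\bigwedge_{N\in\Must(s)}\ \bigvee_{(a,t)\in N}\langle a\rangle t
  \ \land\ \bigwedge_{a\in\Sigma}[a]\bigvee_{(a,t)\in\May(s)}t\,.
\]
Refinement of such normal forms is defined in~\cite{FKLT} by the same two
clauses as for DMTS, so they need no separate treatment.

\section{Specification Theory}

Throughout, $\cA_i=(S_i,S_i^0,\Tran)$ are arbitrary NAA.

\subsection{Structural composition}

The NAA $\cA_1\|\cA_2$ has states $S_1\times S_2$ and initial states
$S_1^0\times S_2^0$. The members of $\Tran(s_1,s_2)$ are the sets
\[
  M_1\obar M_2=\{(a_1\obar a_2,(t_1,t_2))\mid
  (a_1,t_1)\in M_1,\ (a_2,t_2)\in M_2,\ a_1\obar a_2\text{ defined}\}
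\]
for $M_1\in\Tran(s_1)$ and $M_2\in\Tran(s_2)$.

\begin{lemma}\label{le:mono}
If $\cB\mr\cB'$, then $\cA_1\|\cB\mr\cA_1\|\cB'$.
\end{lemma}

\begin{proof}
Given a witness $R$, let
$R'=\{((s_1,t),(s_1,t'))\mid s_1\in S_1,\ (t,t')\in R\}$. This relation
is initialized, and by~(S), $M\lp_R M'$ implies
$M_1\obar M\lp_{R'}M_1\obar M'$.
\end{proof}

\subsection{Quotient}

Let $Q=2^{S_3\times S_1}$, and write pairs $(s_3,s_1)$ as $s_3/s_1$. A
state $q\in Q$ is a list of obligations: for each $s_3/s_1\in q$, the
composition of $s_1$ with $q$ is to refine $s_3$. These obligations form
the \emph{evaluation relation}
\[
  E=\{((s_1,q),s_3)\mid s_3/s_1\in q\}\,.
\]
We give $Q$ all the initial states and transition sets for which $E$
remains a witness.

\begin{definition}\label{de:quot}
The \emph{quotient} $\cA_3/\cA_1$ has states $Q$. A state $q$ is initial
if for each $s_1\in S_1^0$ there is $s_3\in S_3^0$ with $s_3/s_1\in q$.
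A set $M\subseteq\Sigma\times Q$ belongs to $\Tran(q)$ if
\[
  \forall s_3/s_1\in q\ \ \forall M_1\in\Tran(s_1)\ \
  \exists M_3\in\Tran(s_3):\quad M_1\obar M\lp_E M_3\,.
\]
\end{definition}

The definition is not recursive, since $E$ is fixed in advance. For
finite operands the quotient has $2^{|S_1||S_3|}$ states.

\begin{theorem}\label{th:quot}
Under \textup{(S)}, the following are equivalent for all NAA
$\cA_1,\cA_2,\cA_3$:
\begin{enumerate}
\item[(i)] $\cA_1\|\cA_2\mr\cA_3$;
\item[(ii)] there is a homomorphism from $\cA_2$ to $\cA_3/\cA_1$;
\item[(iii)] $\cA_2\mr\cA_3/\cA_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$ witness~(i), and define
$h(s_2)=\{s_3/s_1\mid((s_1,s_2),s_3)\in R\}$. As $R$ is initialized, $h$
preserves initial states. Let $M_2\in\Tran(s_2)$, $s_3/s_1\in h(s_2)$ and
$M_1\in\Tran(s_1)$. Since $R$ is a witness, there is
$M_3\in\Tran(s_3)$ with $M_1\obar M_2\lp_R M_3$. Replacing each target
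$(t_1,t_2)$ by $(t_1,h(t_2))$ turns $M_1\obar M_2$ into $M_1\obar hM_2$.
Moreover, $R$ relates $(t_1,t_2)$ to the same states to which $E$ relates
$(t_1,h(t_2))$. Hence $M_1\obar hM_2\lp_E M_3$. This shows
$hM_2\in\Tran(h(s_2))$, and so~(ii).

The graph of a homomorphism is a witness, so (ii) implies~(iii).

Definition~\ref{de:quot} says that $E$ witnesses
$\cA_1\|(\cA_3/\cA_1)\mr\cA_3$. Given~(iii), Lemma~\ref{le:mono}
therefore yields $\cA_1\|\cA_2\mr\cA_1\|(\cA_3/\cA_1)\mr\cA_3$, which
is~(i).
\end{proof}

\begin{example}\label{ex:quot}
With interval labels, let $\cA_1=\Loop([0,0],[2,2])$ and
$\cA_3=\Loop([l,r])$. The quotient has two states, $\emptyset$ and
$q=\{s_3/s_1\}$, and only $q$ is initial. The state $\emptyset$ admits
every transition set. The state $q$ admits the non-empty sets of
transitions $([x,y],q)$ with $l\le x\le y\le r-2$.
\end{example}

Property~\eqref{eq:bool} determines the quotient up to mutual
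refinement, so ours is equivalent to any other construction which
satisfies it. Compared with~\cite{FKLT}, we admit more transitions. We
also correct the initial condition: the initial state $S_3^0\times S_1^0$
used there asks for conformance to every initial state of $\cA_3$, where
refinement asks for one.

An infinite $\Sigma$ does not prevent a finite description. Suppose that
$\cA_1$ and $\cA_3$ are finite and use finitely many labels. Call $a$ and
$b$ equivalent if, for every label $c$ of $\cA_1$, either $c\obar a$ and
$c\obar b$ are both undefined, or both are defined and lie below the same
labels of $\cA_3$. There are finitely many classes, and whether
$M\in\Tran(q)$ depends only on which pairs of a class and a target occur
in $M$.

\subsection{Quotient of DMTS}

Following~\cite{FKLT}, DMTS are composed by translation:
$\cD_1\|\cD_2=\ad(\da(\cD_1)\|\da(\cD_2))$. The same recipe does not work
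for the quotient.

\begin{example}\label{ex:ad}
Let $\Sigma=\{a\}$ with $a\obar a=a$. Let $\cD$ have one state, which is
initial and has a may-loop and no must-set. Every DMTS refines $\cD$, so
$\cD\|\cD\mr\cD$. However, $\cD$ refines no DMTS of the form $\ad(\cB)$.
The loop must be matched at a state with a may-transition, and in
$\ad(\cB)$ such a state has a must-set, which $\cD$ cannot match.
\end{example}

The remedy is to use adjoints of the translations. The appendix
constructs them and derives the following from Theorem~\ref{th:quot}.

\begin{theorem}\label{th:dmts}
Under \textup{(S)}, for all DMTS $\cD_1,\cD_3$ there is a DMTS
$\cD_3/\cD_1$ such that, for all DMTS $\cD_2$, we have
$\cD_1\|\cD_2\mr\cD_3$ iff $\cD_2\mr\cD_3/\cD_1$. It is finite if
$\cD_1$, $\cD_3$ and $\Sigma$ are.
\end{theorem}

The back translation of the quotient in~\cite{FKLT} also needs a finite
$\Sigma$ to be finite, as it has a state for every subset of
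$\Sigma\times\{\emptyset\}$. Our DMTS quotient is considerably larger,
and we have not tried to reduce it.

\section{Robust Specification Theories}

In this section all specifications are NAA. The results apply to DMTS
when these are composed and measured as NAA, through $\da$; we make no
claim about the distance defined directly on DMTS in~\cite{FKLT}.

\subsection{Refinement distances}

Let $(\LL,\sqsubseteq)$ be a complete lattice with least element $\bot$
and greatest element $\top$. Let $F:\Sigma\times\Sigma\times\LL\to\LL$ be
a \emph{distance iterator} with the following properties.
\begin{itemize}
\item[(F1)] $F$ is monotone in its first and third arguments and
  anti-monotone in its second, and $F(a,a,\bot)=\bot$.
\item[(F2)] If $F(a,b,\beta)\ne\top$, then $c\obar a$ is defined iff
  $c\obar b$ is, and in that case
  $F(c\obar a,c\obar b,\beta)\sqsubseteq F(a,b,\beta)$.
\end{itemize}

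Both follow from the assumptions of~\cite[Sect.~5]{FKLT}, where we take
$\bot$ to be neutral for the addition $\oplus$, as it is in all examples
there. Indeed, (F2) is the uniform composition bound with one operand
fixed. The only part of~(F1) not stated there is monotonicity in the
first argument. For $a\lp b$, it follows from their triangle inequality:
$F(a,c,\beta)\sqsubseteq F(a,b,\bot)\oplus F(b,c,\beta)=F(b,c,\beta)$.

\begin{example}
For interval labels, let $\LL=[0,\infty]$ and
$\delta([l,r],[l',r'])=\max(l'-l,r-r',0)$. The \emph{point-wise} distance
has $F(a,b,\beta)=\max(\delta(a,b),\beta)$. The \emph{discounting}
distance has $F(a,b,\beta)=\delta(a,b)+\lambda\beta$, with
$0<\lambda<1$. Both belong to the framework of~\cite{FKLT}, with addition
as composition bound. In both cases $F(a,b,\beta)=0$ implies
$a\subseteq b$.
\end{example}

For NAA $\cA,\cA'$ and $g:S\times S'\to\LL$, put
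$g[(a,t),(b,u)]=F(a,b,g(t,u))$ and
\begin{align*}
  H_g(M,M')&=\sup_{x\in M}\,\inf_{y\in M'}g[x,y]\ \sqcup\
             \sup_{y\in M'}\,\inf_{x\in M}g[x,y]\,,\\
  \Phi g(s,s')&=\sup_{M\in\Tran(s)}\ \inf_{M'\in\Tran(s')}H_g(M,M')\,.
\end{align*}
The \emph{refinement distance} $d$ on states is the least fixed point of
the monotone map $\Phi$, and $d(\cA,\cA')$ is the supremum over initial
$s$ of the infimum over initial $s'$ of $d(s,s')$. This is the lifted
distance $d^\LL_{\mathsf m}$ of~\cite{FKLT}.

By the Knaster--Tarski theorem~\cite{Tarski}, this fixed point exists,
and $\Phi g\sqsubseteq g$ implies $d\sqsubseteq g$. For instance, taking
$g$ to be $\bot$ on the diagonal and $\top$ elsewhere gives
$d(\cA,\cA)=\bot$.

\subsection{Properties}

We use an evident rule for comparing values in a complete lattice:
\begin{equation}\label{eq:rule}
  \forall i\,\exists k\,\forall l\,\exists j:\
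  \alpha_{ij}\sqsubseteq\beta_{kl}
  \quad\text{implies}\quad
  \sup_i\inf_j\alpha_{ij}\sqsubseteq\sup_k\inf_l\beta_{kl}\,.
\end{equation}
Indices $l$ with $\beta_{kl}=\top$ may be skipped, since they do not
affect the infimum.

\begin{lemma}\label{le:dist}
\textup{(a)} If $\cA\mr\cB$ and $\cB'\mr\cA'$, then
$d(\cA,\cA')\sqsubseteq d(\cB,\cB')$.

\noindent\textup{(b)} For all $\cA_1,\cB,\cB'$, we have
$d(\cA_1\|\cB,\cA_1\|\cB')\sqsubseteq d(\cB,\cB')$.
\end{lemma}

\begin{proof}
(a) Let $R$ and $R'$ be the two witnesses, and put
\[
  g(s,s')=\inf\{d(t,t')\mid(s,t)\in R,\ (t',s')\in R'\}\,.
\]
By~(F1), $x\lp_R y$ and $y'\lp_{R'}x'$ imply
$g[x,x']\sqsubseteq d[y,y']$. Applying~\eqref{eq:rule} to both halves of
$H$, we see that $M\lp_R N$ and $N'\lp_{R'}M'$ imply
$H_g(M,M')\sqsubseteq H_d(N,N')$.

Now let $(s,t)\in R$ and $(t',s')\in R'$. Each $M\in\Tran(s)$ has such an
$N\in\Tran(t)$, and each $N'\in\Tran(t')$ has such an $M'\in\Tran(s')$.
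So~\eqref{eq:rule} gives
$\Phi g(s,s')\sqsubseteq\Phi d(t,t')=d(t,t')$. Thus
$\Phi g\sqsubseteq g$, and hence $d\sqsubseteq g$. As $R$ and $R'$ are
initialized, \eqref{eq:rule} applied to initial states yields the claim.

(b) Let $g((s_1,t),(s_1',t'))$ be $d(t,t')$ if $s_1=s_1'$, and $\top$
otherwise. Consider $(c,u_1)\in M_1$, $y=(a,u)\in N$ and
$y'=(b,u')\in N'$ with $d[y,y']\ne\top$. By~(F2),
$x=(c\obar a,(u_1,u))$ is defined iff $x'=(c\obar b,(u_1,u'))$ is, and
then $g[x,x']\sqsubseteq d[y,y']$. By~\eqref{eq:rule},
$H_g(M_1\obar N,M_1\obar N')\sqsubseteq H_d(N,N')$. Two more applications
of~\eqref{eq:rule}, keeping first $M_1$ and then the initial state of
$\cA_1$ fixed, give $\Phi g\sqsubseteq g$ and the claim.
\end{proof}

\subsection{Structural composition and quotient}

We first show that no definition of the quotient
satisfies~\eqref{eq:quant}.

\begin{proposition}\label{pr:false}
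Take interval labels with the point-wise or the discounting distance, and
let
\[
  \cA_1=\Loop([0,0],[2,2])\,,\qquad \cA_3=\Loop([1,1])\,,\qquad
  \cI=\Loop([0,0])\,.
\]
No NAA $\cB$ satisfies $d(\cA_1\|\cA_2,\cA_3)=d(\cA_2,\cB)$ both for
$\cA_2=\cB$ and for $\cA_2=\cI$.
\end{proposition}

\begin{proof}
Equality for $\cA_2=\cB$ gives $d(\cA_1\|\cB,\cA_3)=0$. Let $M_1$ and
$M_3$ be the unique transition sets of $\cA_1$ and $\cA_3$. If an initial
state of $\cB$ admits a set $M$, then $H_d(M_1\obar M,M_3)=0$. So $M$ is
non-empty, and any label $[l,r]$ in $M$ has both $[l,r]$ and $[l+2,r+2]$
contained in $[1,1]$. This is impossible.

Hence no initial state of $\cB$ admits any set, and $d(\cI,\cB)=\infty$.
But $d(\cA_1\|\cI,\cA_3)$ is the least solution of $x=\max(1,x)$,
respectively of $x=1+\lambda x$, and is finite.
\end{proof}

Thus Theorem~11 of~\cite{FKLT} is false. The second half of its proof
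begins by assuming $\cA_1\|\cA_2\mr\cA_3$, which does not hold in this
example. The inequality of the first half is correct, and no sound
quotient gives a better bound than ours.

\begin{theorem}\label{th:bound}
Assume \textup{(S)}, \textup{(F1)} and \textup{(F2)}. For all NAA
$\cA_1,\cA_2,\cA_3$,
\[
  d(\cA_1\|\cA_2,\cA_3)\sqsubseteq d(\cA_2,\cA_3/\cA_1)\,.
\]
Moreover, $d(\cA_2,\cA_3/\cA_1)\sqsubseteq d(\cA_2,\cB)$ for every $\cB$
with $\cA_1\|\cB\mr\cA_3$. So if~\eqref{eq:quant} holds for a given
triple with some such $\cB$ as quotient, it holds with $\cA_3/\cA_1$.
\end{theorem}

\begin{proof}
Since $\cA_1\|(\cA_3/\cA_1)\mr\cA_3$, the two parts of
Lemma~\ref{le:dist} give
\[
  d(\cA_1\|\cA_2,\cA_3)\sqsubseteq
  d(\cA_1\|\cA_2,\cA_1\|(\cA_3/\cA_1))\sqsubseteq
  d(\cA_2,\cA_3/\cA_1)\,.
\]
If $\cA_1\|\cB\mr\cA_3$, then $\cB\mr\cA_3/\cA_1$ by
Theorem~\ref{th:quot}, and Lemma~\ref{le:dist}(a) applies.
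\end{proof}

\subsection{Relaxed quotients}\label{se:relax}

To recover the exact distance, we build the tolerated error into the
dividend before dividing. The construction repeats
Definition~\ref{de:quot}, with $\LL$-valued functions in place of sets.

\begin{definition}
Let $\cA=(S,S^0,\Tran)$ and $\alpha\in\LL$. The states of the
\emph{relaxation} $\cA^\alpha$ are all functions $p:S\to\LL$. A state $p$
is initial if $\inf_{s\in S^0}p(s)\sqsubseteq\alpha$. With
$e(p,s)=p(s)$, a set $M$ belongs to $\Tran(p)$ if
\[
  \forall s\in S:\quad
  \inf_{M'\in\Tran(s)}H_e(M,M')\sqsubseteq p(s)\,.
\]
\end{definition}

\begin{theorem}\label{th:exact}
Assume \textup{(S)} and \textup{(F1)}. For all NAA $\cA_1,\cA_2,\cA_3$
and all $\alpha\in\LL$,
\[
  d(\cA_1\|\cA_2,\cA_3)\sqsubseteq\alpha\quad\text{iff}\quad
  \cA_2\mr\cA_3^\alpha/\cA_1\,.
\]
Hence $d(\cA_1\|\cA_2,\cA_3)$ is the least $\alpha$ for which $\cA_2$
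refines the possibly infinite NAA $\cA_3^\alpha/\cA_1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:quot}, it suffices to show that
$d(\cB,\cA)\sqsubseteq\alpha$ iff $\cB\mr\cA^\alpha$, for all $\cB$ and
$\cA$.

Suppose $d(\cB,\cA)\sqsubseteq\alpha$, and let $h(t)=d(t,\cdot)$. Then
$h$ preserves initial states. Since $H_e(hM,M')=H_d(M,M')$ and
$\Phi d=d$, it is a homomorphism from $\cB$ to $\cA^\alpha$.

Conversely, the definition of $\cA^\alpha$ says that
$\Phi e\sqsubseteq e$. Hence $d\sqsubseteq e$, and so
$d(\cA^\alpha,\cA)\sqsubseteq\alpha$. If $\cB\mr\cA^\alpha$, then
Lemma~\ref{le:dist}(a), which uses only~(F1), gives
$d(\cB,\cA)\sqsubseteq\alpha$.
\end{proof}

Infinitely many states cannot in general be avoided here.

\begin{example}
Take the discounting distance with $\lambda=\frac12$, and let
$\cA_1=\cA_3=\Loop([0,0])$, so that $\cA_1\|\cI$ is a copy of $\cI$.
Suppose that $\cB$ has $m<\infty$ states and that, for finite transition
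systems $\cI$, we have $d(\cI,\cA_3)\le1$ iff $\cI\mr\cB$.

Let $n=2^m+1$, and let $\cI$ be the path $0\to1\to\dots\to n+1$, starting
in $0$, with a loop at $n+1$. Label $n\to n+1$ by $[2^n,2^n]$ and all
other transitions by $[0,0]$. Then $d(\cI,\cA_3)=1$, so some $R$
witnesses $\cI\mr\cB$. There are $1\le i<j\le n$ which $R$ relates to the
same states of $\cB$. Redirect the transition $i-1\to i$ to $j$. Then $R$
is still a witness, but the distance has become $2^{j-i}>1$, a
contradiction.
\end{example}

\section{Conclusion}

Once all sets of pairs are admitted as successors, the quotient theorem
for NAA reduces to currying and monotonicity of composition. The same
device gives a quotient for DMTS and, for NAA, a characterization of
refinement distance by relaxed quotients. A single quotient provides in
general only an upper bound on that distance. It would be useful to know
for which non-deterministic divisors this bound is attained, and how
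small the DMTS quotient can be made.

\section*{Appendix: Proof of Theorem~\ref{th:dmts}}

We treat the two translations in turn.

\begin{lemma}\label{le:sharp}
For every DMTS $\cD$ with states $S$ there is an NAA $\cD^\sharp$ with
states $2^S$ such that, for all NAA $\cA$, we have $\ad(\cA)\mr\cD$ iff
$\cA\mr\cD^\sharp$.
\end{lemma}

\begin{proof}
For $Y\subseteq\Sigma\times S$, let
$Y_a=\{u\mid(b,u)\in Y\text{ for some }b\text{ with }a\lp b\}$. Say that
$K\subseteq\Sigma\times2^S$ \emph{fits} $s$ if $U\subseteq\May(s)_a$ for
all $(a,U)\in K$, and each $N\in\Must(s)$ has some $(a,U)\in K$ with
$U\subseteq N_a$. The only initial state of $\cD^\sharp$ is $S^0$, and
$\Tran(U)$ consists of the sets which fit some $s\in U$.

For a relation $R$ from the states of $\ad(\cA)$ to $S$, write $t\hR U$
if $R$ relates each $M\in\Tran(t)$ to some element of $U$. Then
$\{a\}\times\Tran(t)\subseteq_R Y$ iff $t\hR Y_a$. Thus $R$ witnesses
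$\ad(\cA)\mr\cD$ iff $\hat R$ is initialized and all $(M,s)\in R$ satisfy
\begin{equation}\label{eq:unfold}
  \forall(a,t)\in M:t\hR\May(s)_a\,,\qquad
  \forall N\in\Must(s)\ \exists(a,t)\in M:t\hR N_a\,.
\end{equation}

Suppose that $R$ is such a witness. Given $t\hR U$ and $M\in\Tran(t)$,
choose $s\in U$ with $(M,s)\in R$, and let
\[
  K=\{(a,V)\mid V\subseteq\May(s)_a,\ u\hR V
  \text{ for some }(a,u)\in M\}\,.
\]
The first half of~\eqref{eq:unfold} gives $M\lp_{\hat R}K$. The second
half, with $N_a\subseteq\May(s)_a$, shows that $K$ fits $s$. So $\hat R$
witnesses $\cA\mr\cD^\sharp$.

Conversely, let $W$ witness $\cA\mr\cD^\sharp$. Put $(M,s)\in R$ if
$M\lp_W K$ for some $K$ which fits $s$. Then $W\subseteq\hat R$, so
$\hat R$ is initialized. If $(a,t)\lp_W(b,U)$ and $U\subseteq Y_b$, then
$t\hR Y_a$, because $Y_b\subseteq Y_a$. Hence the two halves of
$M\lp_W K$ give the two halves of~\eqref{eq:unfold}.
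\end{proof}

\begin{lemma}\label{le:flat}
For every NAA $\cB$ there is a DMTS $\cB^\flat$, finite if $\cB$ and
$\Sigma$ are, such that for all DMTS $\cD$:
\begin{enumerate}
\item[(a)] if there is a homomorphism from $\da(\cD)$ to $\cB$, then
  $\cD\mr\cB^\flat$;
\item[(b)] if $\cD\mr\cB^\flat$, then $\da(\cD)\mr\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the state set of $\cB$. The states of $\cB^\flat$ are the
triples $z=(q,Y,\cN)$ with $q\in T$, $Y\subseteq\Sigma\times T$ and
$\cN\subseteq2^Y$ such that every subset of $Y$ which meets all members
of $\cN$ lies in $\Tran(q)$. Put $\pi(z)=q$ and
$\pi^{-1}X=\{(a,z')\mid(a,\pi(z'))\in X\}$. The state $z$ is initial if
$q$ is, and
\[
  \May(z)=\pi^{-1}Y\,,\qquad\Must(z)=\{\pi^{-1}N\mid N\in\cN\}\,.
\]

(a) Given a homomorphism $h$, let
$k(s)=(h(s),h\May(s),\{hN\mid N\in\Must(s)\})$. This is a state of
$\cB^\flat$. Indeed, if $K\subseteq h\May(s)$ meets every $hN$, then
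$M=\{(a,t)\in\May(s)\mid(a,h(t))\in K\}$ meets every $N$, so that
$K=hM\in\Tran(h(s))$. Since $\pi\circ k=h$, the map $k$ preserves initial
states and satisfies $kX\subseteq\pi^{-1}(hX)$ for all $X$. So its graph
witnesses $\cD\mr\cB^\flat$.

(b) By construction, $\pi$ is a homomorphism from $\da(\cB^\flat)$ to
$\cB$. It remains to see that a witness $R$ for $\cD\mr\cB^\flat$ also
witnesses $\da(\cD)\mr\da(\cB^\flat)$, for which we repeat an argument
from the appendix of~\cite{FKLT}. For $(s,z)\in R$ and $M\in\Tran(s)$,
let
\[
  M'=\{y\in\May(z)\mid x\lp_R y\text{ for some }x\in M\}\,.
\]
Then $M\lp_R M'$. For $N'\in\Must(z)$, choose $N\in\Must(s)$ with
$N\subseteq_R N'$ and $x\in M\cap N$. Some $y\in N'$ has $x\lp_R y$, and
this $y$ lies in $M'$. Hence $M'\in\Tran(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dmts}]
Let $\cB=\cD_3^\sharp/\da(\cD_1)$ and $\cD_3/\cD_1=\cB^\flat$. By
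Lemma~\ref{le:sharp}, $\cD_1\|\cD_2\mr\cD_3$ is equivalent to
$\da(\cD_1)\|\da(\cD_2)\mr\cD_3^\sharp$. This is statement~(i) of
Theorem~\ref{th:quot} for these three NAA. By Lemma~\ref{le:flat},
$\cD_2\mr\cB^\flat$ follows from statement~(ii) and implies
statement~(iii), so it is equivalent to~(i). All three constructions
preserve finiteness when $\Sigma$ is finite.
\end{proof}

\end{document}
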